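# The Approximability of Adaptive Robust Parallel Machine Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive robust scheduling on $m$ identical machines, task durations are known only to lie in an uncertainty set, and the scheduler may use everything observed so far to decide what to start next. The existing exact model for minimizing the worst-case makespan has exponential size, and the best polynomial-time guarantee has been the factor $2-1/m$ of list scheduling. We determine how well the optimal adaptive policy can be approximated. For the budgeted uncertainty set, we give a polynomial-time approximation scheme that allows any number of machines, any budget, and arbitrary nominal durations and deviations. In contrast, for a list of scenarios, or a budget over risk factors shared by several tasks, improving on $2-1/m$ by any constant is NP-hard for every $m\ge2$.

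## 1. Introduction

A scheduler who runs tasks of uncertain duration on parallel machines learns as the work proceeds. If one task overruns, part of the uncertainty has been resolved, and a different plan may become best for the other tasks. Anticipating this can lower the makespan that the scheduler is able to promise.

Cohen, Postek and Shtern (2023) formalized this as the adaptive robust (AR) parallel machine scheduling problem. They showed that an optimal AR policy can beat static allocations and static lists, even when these are re-optimized after every completion. Their exact formulation has exponential size, and their scalable heuristic plans for a single adaptation on two machines. This leaves open whether a policy can be both computable in polynomial time and nearly as good as the optimal adaptive one.

We answer this question. The answer depends on the uncertainty set, as the following table shows. The earlier guarantees are the best of which we are aware.

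| Uncertainty set | Earlier guarantee relative to AR | This paper |
|---|---|---|
| Budgeted | $2-1/m$ | $1+\varepsilon$ |
| Budget over shared risk factors | $2-1/m$ | $2-1/m$ is optimal unless P = NP |
| List of scenarios | $2-1/m$ | $2-1/m$ is optimal unless P = NP |

Our contributions are these.

1. We give a polynomial-time approximation scheme (PTAS) for the fully adaptive problem under budgeted uncertainty (Theorem 1). The number of machines and the budget are part of the input, and deviations need not be proportional to nominal durations.
2. We show that every such instance is either easy or nearly equivalent, for adaptive policies, to one with a bounded number of task types (Proposition 1). The main obstacle is tasks that are nominally tiny but may become long.
3. We show that list scheduling has the best possible ratio when durations are linked through scenarios or shared risk factors (Theorem 2). This holds even if the budget is one and each factor affects a bounded number of tasks.

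Section 2 reviews related work and Section 3 defines the model. Section 4 simplifies a budgeted instance, and Section 5 solves it by dynamic programming. Section 6 presents the hardness result. Sections 7 and 8 discuss implications and open questions. All proofs are in the Appendix.

## 2. Literature review

With known durations, the problem is strongly NP-hard and has a PTAS (Hochbaum and Shmoys 1987). Graham (1966) showed that list scheduling has makespan at most $(2-1/m)\max\{\max_jd_j,\sum_jd_j/m\}$ for every duration vector $d$. It is therefore a $(2-1/m)$-approximation of AR for every uncertainty set.

### 2.1. Stochastic models

Non-anticipative policies were formalized by Möhring et al. (1984). Sagnol and Schmidt genannt Waldschmidt (2021) study limited adaptivity for the expected makespan. For the expected total completion time of Bernoulli tasks, Antoniadis et al. (2025) give a PTAS when the number of sizes is bounded, and Hwang (2026) gives a quasi-polynomial scheme.

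### 2.2. Static robust models

Under budgeted uncertainty, Bougeret et al. (2019) approximate the best static allocation, and Bougeret et al. (2021) give an efficient PTAS for it. The latter is the closest algorithmic result to ours. It does not give a scheme for AR: already with three tasks, the best static allocation can be 6% worse than AR (Cohen et al. 2023).

For scenario lists, static allocation on two machines is hard to approximate below 2 (Feuerstein et al. 2014). This hardness does not carry over to adaptive policies, for which any list achieves $3/2$.

### 2.3. Adjustable robust models

Multi-stage robust problems are often hard for high levels of the polynomial hierarchy (Goerigk et al. 2022, Grüne et al. 2026). Letting decisions determine what is observed adds further difficulty (Chen et al. 2026). Dugois et al. (2026) study adaptive robust policies on one machine under a different uncertainty model. For our problem, Cohen et al. (2023) reduce box uncertainty to the deterministic case. They also bound the gap to perfect hindsight for two machines with proportional deviations.

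We borrow several tools. Grouping items and shifting the groups is due to Fernandez de la Vega and Lueker (1981) and Karmarkar and Karp (1982). We round sizes as in Jansen et al. (2016) and pack divisible sizes as in Coffman et al. (1987). Stretching time and restricting start times according to task size appear in Afrati et al. (1999) and, for adaptive policies, in Antoniadis et al. (2025). The scheduler–adversary recursion is that of Cohen et al. (2023). The new ingredients are the on-line simulations of Section 4, which make rounding and grouping valid against an adaptive adversary.

## 3. Notation and definitions

There are $n$ tasks and $m\le n$ identical machines. All tasks are available at time 0, and preemption is not allowed. The duration vector $d$ lies in a known set $U$.

A *policy* decides when to start each task on a free machine. Its decisions at time $t$ depend only on the completions observed up to and including $t$. We regard a policy as defined for all duration vectors, by switching to list scheduling if the observations contradict $U$. A policy has *guarantee* $T$ if its makespan is at most $T$ for all $d\in U$. We write $\mathrm{AR}$ for the infimum of all guarantees.

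As in Möhring et al. (1984), a policy may let a machine wait. Cohen et al. (2023) require a free machine to be refilled immediately, so their optimum is at least ours. The bound of Theorem 1 therefore also holds against their optimum, although the policy we construct may wait. Theorem 2 holds under both conventions.

A *budgeted instance* (Bertsimas and Sim 2004) has nominal durations $a_j>0$, deviations $b_j\ge0$, a budget $\Gamma$, and
$$U=\Big\{d:\ d_j=a_j+b_ju_j,\ u\in[0,1]^n,\ \sum_ju_j\le\Gamma\Big\}.$$
The *type* of task $j$ is $(a_j,b_j)$, and its *delay* is $d_j-a_j$. The *volume* of a set $X$ of tasks is $a(X)=\sum_{j\in X}a_j$.

We may assume $\Gamma\ge1$, since a smaller budget can be absorbed into the deviations. We scale the input instance $I_0$ so that
$$\max\Big\{\max_j(a_j+b_j),\ \max_{d\in U}\frac1m\sum_jd_j\Big\}=1. \tag{1}$$
By Graham's bound, $1\le\mathrm{AR}(I_0)\le2$.

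In Sections 4 and 5, $\varepsilon$ is a sufficiently small power of $1/2$, all constants in $O(\cdot)$ are absolute, and
$$\beta=\varepsilon^2,\qquad \eta=\varepsilon^4,\qquad \theta=\eta^2\beta,\qquad \xi=\varepsilon\theta/12,\qquad \gamma=\theta^2\xi/12.$$
All instances that we construct have the same $m$ and $\Gamma$ as $I_0$.

We write $I\preceq_\delta J$ if every policy for $J$ with guarantee $T\le4$ can be converted into a policy for $I$ with guarantee $T+O(\delta)$. We write $I\approx_\delta J$ if this holds in both directions. Each conversion runs the given policy on a *virtual* copy of $J$, and reports completions to it according to what happens in the *real* instance $I$. The losses along our chain of conversions total $O(\varepsilon)$, so all guarantees that arise stay below 3.

## 4. Reducing a budgeted instance to few task types

### 4.1. Two basic observations

Slowing a policy down provides spare time and spare budget together. For $\lambda\ge1$, call $d\ge0$ *$\lambda$-admissible* for an instance if
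$$d_j\le\lambda a_j+b_ju_j\ \text{ for all } j,\qquad\text{for some } u \text{ with } 0\le u_j\le\lambda,\ \sum_ju_j\le\lambda\Gamma.$$
A zero duration stands for an absent task.

**Lemma 1.** *A policy with guarantee $T$ can be converted into one with makespan at most $\lambda T$ on every $\lambda$-admissible vector.*

In particular, $I\preceq_0J$ if $I$ arises from $J$ by deleting tasks or decreasing some $a_j$ and $b_j$.

Next, a very large budget lets the adversary fully delay all long tasks at once, so the problem is essentially deterministic.

**Lemma 2.** *If $\Gamma>2m/\varepsilon$, a policy with guarantee at most $(1+\varepsilon)\mathrm{AR}(I_0)$ can be computed in polynomial time for fixed $\varepsilon$.*

From now on we assume $\Gamma\le2m/\varepsilon$.

### 4.2. Rounding the data

Small deviations cannot simply be ignored. They make a machine late, and a late machine delivers information late. We handle this by reporting the lateness as a delay of subsequent tasks. Their deviations are larger, so the reported delay uses no more budget than the real one.

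Let $I_1$ arise from $I_0$ by raising each $b_j$ to at least $\beta$ and then rounding it up to a multiple of $\varepsilon^3$.

**Lemma 3.** $I_1\approx_\varepsilon I_0$.

A *class* is the set of tasks with a given deviation $b\in[\beta,1]$. There are at most $\varepsilon^{-3}$ classes. By spreading a little budget over the shortest tasks of a class, we can ensure that their volume is not negligible.

**Lemma 4.** *In polynomial time, the nominal durations of $I_1$ can be increased to give an instance $I_2\approx_\varepsilon I_1$ with the following properties.*

1. *Each $a_j$ lies in $[\gamma/(4n),2]$ and equals $\mu2^{-i}$ for integers $i$ and $\mu\in[1/\varepsilon,2/\varepsilon)$.*
2. *Each class has a designated subset $X$, with $a_j\le\gamma$ on $X$ and $a_j\ge\gamma/4$ on the rest of the class. Either $X$ is empty or $a(X)\ge\eta\beta\Gamma$.*

We call $\mu$ the *mantissa* of the task, and we call the tasks in $X$ *thin*.

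### 4.3. Thin tasks

Thin tasks cannot be postponed to the end of the schedule, because any of them may become long. Their nominal durations may also span about $\log n$ scales, which is too many for a polynomial dynamic program. Two further simulations remove this obstacle.

The first replaces a virtual task by a run of shorter real tasks of the same class. The run is abandoned once it has suffered a noticeable delay, and the budget limits how often this can happen.

**Lemma 5 (packing).** *Let $I$ and $J$ agree, except that $I$ contains disjoint groups $G_1,\dots,G_r$ where $J$ contains disjoint groups $G'_1,\dots,G'_r$. Suppose all these tasks have deviation $b>0$ and nominal duration at most $\gamma$. Suppose also that, for each $k$:*

- *the tasks in $G_k\cup G'_k$ have the same mantissa;*
- *no task of $G_k$ is nominally longer than a task of $G'_k$;*
- $a(G'_k)\ge a(G_k)+\gamma\Gamma/\eta$.

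*Then $I\preceq_\eta J$.*

The second simulation adds a small volume of extra thin tasks. They cannot be run at an arbitrary time, since their delays could block machines needed for other work. We run them only on machines where the virtual policy has already accepted the risk of such a delay.

**Lemma 6 (insertion).** *Let $J$ contain a set $H$ of tasks, and let $I$ consist of $J$ and a set $E$ of additional tasks. Suppose all tasks in $H\cup E$ have deviation $b\in[\beta,1]$ and nominal duration at most $\gamma$. If*
$$a(H)\ge\eta\beta\Gamma/2\qquad\text{and}\qquad a(E)\le\theta\,a(H),$$
*then $I\preceq_\eta J$.*

We now cut the thin tasks of each class into boundedly many blocks of nearly equal volume, and replace each block by identical tasks. Lemma 5 matches the old blocks to the new ones, and Lemma 6 handles what is left over.

**Proposition 1.** *For fixed $\varepsilon$, one can construct in polynomial time an instance $I_3\approx_\varepsilon I_0$ with $N\le8n^2$ tasks and $O(\varepsilon^{-14})$ types. Its nominal durations satisfy Lemma 4(1), and its deviations are multiples of $\varepsilon^3$ in $[\varepsilon^2,1]$.*

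## 5. Dynamic programming formulation

Even with few types, recording the start time of every running task would take exponentially many states. We avoid this by charging the budget for each time step in which a task overruns. Once a task has passed its nominal duration, its start time then matters only for the cap on its delay, and a coarse record suffices.

For a task of $I_3$ with $a_j=\mu2^{-i}$, let $g_j=2^{-i}$, so that $g_j\le\varepsilon a_j$. Let $h$ be the largest power of two with $h\le\min_jg_j$ and $h\le\varepsilon^3/N$. Then $1/h$ is polynomial in $n/\varepsilon$, and $h$ divides every $a_j$, $b_j$ and $g_j$.

A running task $j$ that started at $s$ is *due* from time $s+a_j$ onward. Its *deadline* is
$$\varepsilon^3\big\lceil(s+a_j)/\varepsilon^3\big\rceil+b_j.$$
Consider the game with the following two moves at each time $t=0,h,2h,\dots$

1. The adversary completes some of the due tasks, including all whose deadline is $t$. It pays $h/b_j$ for each due task $j$ left running. Its total payment may not exceed $(1+\varepsilon)\Gamma$.
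2. The scheduler starts some tasks on free machines. Task $j$ may start only if $g_j$ divides $t$.

The payoff is the makespan if that is at most 4, and $\infty$ otherwise.

A *state* $\sigma$ records the time and the number of paid steps in each class. For each type, it also records:

- the number of unstarted tasks;
- the number of running tasks not yet due, for each of at most $2/\varepsilon$ possible start times;
- the number of due tasks, for each of $O(\varepsilon^{-3})$ possible deadlines.

The value of a non-terminal state satisfies
$$W(\sigma)=\max_{\text{adversary's move}}\ \min_{\text{scheduler's move}}W(\sigma'), \tag{2}$$
where $\sigma'$ is the resulting state.

**Proposition 2.** *The value $W$ of the game and an optimal strategy can be computed in $(n/\varepsilon)^{O(\varepsilon^{-17})}$ arithmetic operations. The strategy gives a policy for $I_3$ with guarantee $W$, and $W\le(1+\varepsilon)\mathrm{AR}(I_3)$.*

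Converting this policy back to the input instance gives our main result.

**Theorem 1.** *For every $\varepsilon>0$ there is a deterministic algorithm that, given any budgeted instance, computes a number $T\le(1+\varepsilon)\mathrm{AR}$ and a policy with guarantee $T$. The algorithm, and each decision of the policy, take time $n^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length.*

The case $b=0$ is strongly NP-hard, so the running time cannot also be polynomial in $1/\varepsilon$ unless P = NP.

## 6. Shared risk factors and scenario lists

In a budgeted set, each source of risk affects one task. We now let a source affect several tasks:
$$U=\Big\{a+Qu:\ u\in[0,1]^p,\ \sum_eu_e\le\Gamma\Big\},\qquad Q\ge0. \tag{3}$$
Theorem 1 covers diagonal $Q$.

With shared factors, a slight overrun of one task can warn that another task will be long. A good policy first runs a cheap set of tasks that is certain to produce such a warning. Finding that set is a vertex cover problem in a hypergraph. If there is no cheap cover, the adversary can hide the long task until almost all other work is done.

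**Theorem 2.** *For every $m\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{AR}\le1+\varepsilon$ from $\mathrm{AR}\ge2-1/m-\varepsilon$ in each of the following settings:*

1. *$U$ is an explicit list of scenarios;*
2. *$U$ has the form (3) with $\Gamma=1$, and the number of nonzero entries in each column of $Q$ is bounded by a function of $\varepsilon$.*

*This holds whether or not waiting is allowed. Unless P = NP, no polynomial-time policy has approximation ratio $2-1/m-\varepsilon$ in either setting.*

## 7. Managerial insights

When risks are specific to tasks and linked only by a budget, almost the whole benefit of adaptivity can be obtained in polynomial time. The corresponding makespan can be quoted before any work starts. This is a statement about complexity: the exponent of our algorithm is far too large for direct use.

When risks are shared, no efficient method can promise a better ratio than an arbitrary list on all instances, unless P = NP. This applies to rolling-horizon methods too, since the hardness covers every policy whose decisions take polynomial time. Better guarantees must use further structure of the application.

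## 8. Future research

We suggest three directions.

1. Find a scheme with running time $f(\varepsilon)\,\mathrm{poly}(n)$, as is known for static allocations.
2. Find a scheme whose policy never lets a machine wait. Our simulations rely on waiting.
3. Treat discrete budgets, where $u\in\{0,1\}^n$, and ellipsoidal sets. Our proofs use both fractional delays and the linearity of the budget.

## References

Afrati, F., et al. (1999). Approximation schemes for minimizing average weighted completion time with release dates. *FOCS*.

Antoniadis, A., Hoeksma, R., Schewior, K., Uetz, M. (2025). Stochastic scheduling with Bernoulli-type jobs through policy stratification. *FOCS*.

Bertsimas, D., Sim, M. (2004). The price of robustness. *Operations Research* 52, 35–53.

Bougeret, M., Jansen, K., Poss, M., Rohwedder, L. (2021). Approximation results for makespan minimization with budgeted uncertainty. *Theory of Computing Systems* 65. arXiv:1905.08592.

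Bougeret, M., Pessoa, A. A., Poss, M. (2019). Robust scheduling with budgeted uncertainty. *Discrete Applied Mathematics* 261, 93–107.

Chen, X., German, S., Omer, J., Poss, M. (2026). Robust decision-dependent information discovery is harder than robust optimization. arXiv:2611.32110.

Coffman, E. G., Garey, M. R., Johnson, D. S. (1987). Bin packing with divisible item sizes. *Journal of Complexity* 3, 406–428.

Cohen, I., Postek, K., Shtern, S. (2023). An adaptive robust optimization model for parallel machine scheduling. *European Journal of Operational Research* 306. arXiv:2102.08677.

Dinur, I., Guruswami, V., Khot, S., Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34, 1129–1146. arXiv:cs/0304026.

Dugois, A., Fagnon, V., Lucarelli, G. (2026). Robust non-clairvoyant scheduling with classification models. arXiv:2610.01343.

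Fernandez de la Vega, W., Lueker, G. S. (1981). Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1, 349–355.

Feuerstein, E., Marchetti-Spaccamela, A., Schalekamp, F., Sitters, R., van der Ster, S., Stougie, L., van Zuylen, A. (2014). Scheduling over scenarios on two machines. arXiv:1404.4766.

Goerigk, M., Lendl, S., Wulf, L. (2022). On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

Graham, R. L. (1966). Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45, 1563–1581.

Grüne, C., Johannes, B., Orlin, J. B., Wulf, L. (2026). Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

Hochbaum, D. S., Shmoys, D. B. (1987). Using dual approximation algorithms for scheduling problems. *Journal of the ACM* 34, 144–162.

Hwang, J. (2026). A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481.

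Jansen, K., Klein, K.-M., Verschae, J. (2016). Closing the gap for makespan scheduling via sparsification techniques. *ICALP*.

Karmarkar, N., Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*.

Möhring, R. H., Radermacher, F. J., Weiss, G. (1984). Stochastic scheduling problems I: General strategies. *Zeitschrift für Operations Research* 28, 193–260.

Sagnol, G., Schmidt genannt Waldschmidt, D. (2021). Restricted adaptivity in stochastic scheduling. arXiv:2106.15393.

## Appendix. Proofs

### Proof of Lemma 1

Scale the policy's clock by $\lambda$. This gives guarantee $\lambda T$ on the set $\lambda U$. Report task $j$ complete $\max\{d_j,\lambda a_j\}$ time units after its start, which can be done on-line. The reported duration equals $\lambda(a_j+b_ju'_j)$ for some $0\le u'_j\le u_j/\lambda$. Hence the reported vector lies in $\lambda U$. ∎

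### Proof of Lemma 2

Let $L=\{j:a_j+b_j>\varepsilon\}$. If $|L|>m/\varepsilon$, the adversary could fully delay $\lfloor m/\varepsilon\rfloor+1\le\Gamma$ tasks of $L$. Their total duration would exceed $m$, contradicting (1). Thus $|L|\le\Gamma$, and all tasks of $L$ can be fully delayed together. The deterministic optimum for $L$ with durations $a_j+b_j$ is therefore at most $\mathrm{AR}(I_0)$.

Compute a $(1+\varepsilon)$-approximate allocation for that problem (Hochbaum and Shmoys 1987). Each machine runs its allocated tasks and then takes the remaining tasks greedily. The tasks of $L$ finish by $(1+\varepsilon)\mathrm{AR}(I_0)$. When any other task starts, all machines have been busy since time 0. By (1), it starts by time 1 and finishes by $1+\varepsilon$. ∎

### Proof of Lemma 3

Lemma 1 gives $I_0\preceq_0I_1$. For the converse, we change $I_0$ in three steps:

1. raise $b_j$ to $\beta$ if $b_j<\beta$ and $a_j\ge\varepsilon$;
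2. raise $b_j$ to $\beta$ if $b_j<\beta$ and $a_j<\varepsilon$, and call these tasks *minor*;
3. round all deviations up to multiples of $\varepsilon^3$.

A task changed in step 1 has $d_j\le(1+\varepsilon)a_j$. Step 3 increases each deviation by a factor of at most $1+\varepsilon$. Lemma 1 covers both steps.

For step 2, let $P$ have guarantee $T$ on the instance before that step. Every non-minor task has $b_j\ge\beta$. Let $d_j=a_j+b_ju_j$ be the real durations, in the instance after the step.

*Simulation.* Each real machine processes the tasks of the corresponding virtual machine in the same order. It starts each as early as possible, but not before its virtual start.

- A minor task is reported with duration $a_j$. It is *skipped* if it cannot really start before its virtual completion.
- A non-minor task with virtual start $s$ is reported complete at the earlier of its real completion and $s+a_j+b_j$.

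Both rules can be applied on-line.

*Lag.* At a time between two virtual tasks, the *lag* of a machine is the further time it really needs to finish its preceding non-skipped tasks. Virtual idle time does not increase the lag. If the lag is $\ell$ at the virtual start of $j$, then at the virtual completion of $j$ it is as follows.

- If $j$ is minor and executed, then $\ell<a_j$, and the new lag is $\ell+\beta u_j\le2\varepsilon$.
- If $j$ is skipped, then $\ell\ge a_j$, and the new lag is $\ell-a_j$.
- If $j$ is non-minor, its reported duration is $\tilde d_j=\min\{\ell+d_j,\,a_j+b_j\}\ge d_j$, and the new lag is $\ell-(\tilde d_j-d_j)$.

Thus the lag stays in $[0,2\varepsilon]$. Its total decrease is at most its total increase, so
$$\sum_{j\text{ skipped}}a_j+\sum_{j\text{ non-minor}}(\tilde d_j-d_j)\ \le\ \beta\sum_{j\text{ minor, executed}}u_j. \tag{4}$$

*Guarantee.* Non-minor tasks have $b_j\ge\beta$, so (4) gives
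$$\sum_{j\text{ non-minor}}\frac{\tilde d_j-a_j}{b_j}\le\sum_ju_j\le\Gamma.$$
The reported vector therefore lies in the uncertainty set of $P$, and all executed tasks finish by $T+2\varepsilon$.

By (4), the skipped tasks have total real duration at most $\beta\sum_{j\text{ minor}}u_j\le\beta\Gamma\le2\varepsilon m$. Each lasts at most $2\varepsilon$. List scheduling finishes them in a further $4\varepsilon$ time units. ∎

### Proof of Lemma 4

In the class with deviation $b$, let $Z$ be the set of tasks with $a_j\le\gamma/4$. If $Z$ is nonempty, add
$$\tau=\eta b\min\{1,\Gamma/|Z|\}$$
to the nominal duration of each of its tasks. In terms of $I_1$, this adds at most $\eta$ to each $u_j$. Over all classes, it adds at most $\varepsilon^{-3}\eta\Gamma=\varepsilon\Gamma$ to $\sum_ju_j$. All new duration vectors are thus $(1+\varepsilon)$-admissible for $I_1$.

If $Z$ is empty or $\tau\ge\gamma/4$, put $X=\emptyset$. Otherwise put $X=Z$. In the latter case $\Gamma<|Z|$, because $\eta b\ge\gamma/4$. Hence $a(X)\ge|Z|\tau\ge\eta\beta\Gamma$. Each task of $X$ then satisfies $\gamma/(4n)\le\eta\beta/n\le a_j\le\gamma/2$.

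Finally, round each $a_j$ up to the form $\mu2^{-i}$. This increases it by a factor of at most $1+\varepsilon$. Lemma 1 gives both directions of the equivalence. ∎

### Proof of Lemma 5

Apply Lemma 1 with $\lambda=1+\eta$ to the policy for $J$. Tasks common to $I$ and $J$ are run as themselves.

When the policy starts a virtual task $j\in G'_k$, the real machine repeatedly runs a nominally longest unstarted task of $G_k$. It stops, and reports $j$ complete, as soon as it is free and one of the following holds:

- (a) $G_k$ has no unstarted task;
- (b) the volume run for $j$ equals $a_j$;
- (c) the total delay of the tasks run for $j$ is at least $\eta b$.

The nominal durations in a run are nonincreasing, are at most $a_j$, and share the mantissa of $a_j$. Each therefore divides $a_j$ and all earlier ones, so the volume of the run never exceeds $a_j$. The total delay of a run is at most $(1+\eta)b$, and each real delay is counted in only one run. The reported vector is thus $(1+\eta)$-admissible, and the makespan is at most $(1+\eta)T$.

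It remains to show that every real task is run. Suppose some task of $G_k$ never starts, so that (a) never applies to this group. Condition (c) occurs at most $\Gamma/\eta$ times, and every other run for $G'_k$ ends by (b). The started volume of $G_k$ is then at least $a(G'_k)-\gamma\Gamma/\eta\ge a(G_k)$, a contradiction. ∎

### Proof of Lemma 6

Let $P$ have guarantee $T\le4$ for $J$. Call the tasks of $H$ *hosts*.

**Case 1: $a(H)<\Gamma/\eta$.** Here $a(E)\le\theta\Gamma/\eta\le\eta b\Gamma$, so the extra volume can be charged to the budget.

Apply Lemma 1 to $P$ with $\lambda=1+2\eta$. After a host $j$ really completes, its machine keeps starting tasks of $E$, one after another. It does so while such tasks remain and less than $a_j+\eta b$ time has passed since $j$ started. We report $j$ complete when the machine stops.

The reported duration of $j$ is at most $a_j+\eta b+\gamma+b\le a_j+(1+2\eta)b$. The reported vector uses budget at most $\Gamma+a(E)/b\le(1+\eta)\Gamma$. It is therefore $\lambda$-admissible, and the makespan is at most $\lambda T$.

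If some task of $E$ never started, every host would have reported delay at least $\eta b$. This would give $|H|\le2\Gamma/\eta$. But $\gamma<\eta^2\beta/4$, so
$$|H|\ge a(H)/\gamma\ge\eta\beta\Gamma/(2\gamma)>2\Gamma/\eta.$$
Hence all tasks are run.

**Case 2: $a(H)\ge\Gamma/\eta$.** Write $s_j$ for the start time of $j$. Run $P$ until the first time $t$ at which at least $a(H)/4$ hosts satisfy $s_j\le t<s_j+a_j$. Such a time exists: in an uninterrupted run, the intervals $[s_j,s_j+a_j)$ of the hosts lie in $[0,4]$ and have total length $a(H)$. Call these $z\ge a(H)/4$ hosts, and their machines, *selected*.

After the starts at time $t$, stop the clock of $P$ for $\pi=10\eta+\gamma$ time units. Running tasks continue. During $[t,t+10\eta]$, each selected machine takes tasks of $E$ whenever it is free.

All tasks of $E$ start in this interval. Otherwise the selected machines would be busy throughout it, which gives the contradiction
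$$10\eta z\le z\gamma+a(E)+b\Gamma\le z(\gamma+4\theta+4\eta)\le9\eta z.$$

At real time $t+\pi$, restart the clock of $P$ from $t$. Tasks of $J$ other than the selected hosts are reported with their true durations. For a selected host $j$, let $f$ be the real time at which its machine finishes $j$ and its share of $E$. Report $j$ complete at virtual time $\max\{s_j+a_j,\,f-\pi\}$. This is later than $t$, so it is consistent with what $P$ has already seen, and it can be reported on-line.

The reported delay of $j$ is at most $\max\{0,f-t-\pi\}$. If this is positive, a task $i$ is running on that machine at time $t+\pi$, and either $i=j$ or $i\in E$. Task $i$ started at least $\gamma\ge a_i$ time units earlier. Hence $f-t-\pi$ is at most its real delay $bu_i$.

Different selected hosts are charged in this way to different tasks, whose delays are reported nowhere else. The reported vector therefore lies in the uncertainty set of $J$, and the real makespan is at most $T+\pi$. ∎

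### Proof of Proposition 1

Start from $I_2$ and treat the classes one at a time. Let $X\ne\emptyset$ be the set of thin tasks of a class, and put
$$V=a(X),\qquad w=\xi V,\qquad \Delta=\gamma\Gamma/\eta.$$
Since $\Gamma\ge1$ and $V\ge\eta\beta\Gamma$,
$$\gamma\le\Delta\le\gamma V/\theta=\theta w/12. \tag{5}$$

*Construction.* For each of the $1/\varepsilon$ mantissas, sort the corresponding tasks of $X$ by nonincreasing nominal duration. Cut the list into consecutive blocks $X_1,\dots,X_r$, each with volume in $[w,w+\gamma)$, and a remainder with volume below $w$. There are at most $1/\xi$ blocks over all mantissas.

Let $c_k$ be the smallest nominal duration in $X_k$. Let $Y_k$ consist of $\lceil w/c_k\rceil$ tasks of this class with nominal duration $c_k$. Its volume also lies in $[w,w+\gamma)$. Replace $X$ by the union $Y$ of all the sets $Y_k$.

To *trim* a set $X_k$ or $Y_k$, delete tasks until its volume first becomes at most $w-\Delta$. The remaining volume exceeds $w-\Delta-\gamma$. It is therefore within $3\Delta$ of both $a(X_k)$ and $a(Y_k)$. By (5), these losses total at most $3\Delta/\xi\le\theta V/4$ over all blocks. The first blocks and the remainders have total volume at most $3w/\varepsilon=\theta V/4$.

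Write $I[Z]$ for the current instance with $X$ replaced by a set $Z$.

*Proof that $I[X]\preceq_\eta I[Y]$.* Let $X'$ be the union of the trimmed blocks $X_k$ with $k\ge2$. Then $a(X\setminus X')\le\theta V/2$ and $a(X')\ge V/2$. Lemma 6 gives $I[X]\preceq_\eta I[X']$. Next, pair each trimmed $X_{k+1}$ with $Y_k$. Lemma 5, together with Lemma 1 for unused tasks, gives $I[X']\preceq_\eta I[Y]$.

*Proof that $I[Y]\preceq_\eta I[X]$.* Let $Y'$ be the union of the trimmed sets $Y_k$. Then $a(Y\setminus Y')\le\theta V/4$ and $a(Y')\ge V-\theta V/2\ge V/2$. Lemma 6 gives $I[Y]\preceq_\eta I[Y']$. Pairing each trimmed $Y_k$ with $X_k$ gives $I[Y']\preceq_\eta I[X]$ in the same way as before.

Let $I_3$ be the instance after all classes have been treated. The total loss is $O(\varepsilon^{-3}\eta)=O(\varepsilon)$, so Lemmas 3 and 4 give $I_3\approx_\varepsilon I_0$.

Each class has at most $1/\xi=O(\varepsilon^{-11})$ thin types and $O(\varepsilon^{-1}\log(1/\gamma))$ other types. This gives $O(\varepsilon^{-14})$ types in total. Finally, $a(Y)\le2V\le2\gamma|X|$, and all nominal durations are at least $\gamma/(4n)$. Thus $|Y|\le8n|X|$, and $N\le8n^2$. ∎

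### Proof of Proposition 2

*Computation.* Machines are interchangeable, as are tasks counted in the same entry of a state. The state therefore determines the legal moves and the remaining game. Up to time 4, states and moves are described by $O(\varepsilon^{-17})$ integers, each polynomially bounded in $n/\varepsilon$. Backward induction with (2) has the stated cost.

*From a strategy to a policy.* Given real durations $d_j=a_j+b_ju_j$, declare each task complete at the first multiple of $h$ at or after its real completion. Since $h$ divides $a_j$, $b_j$ and the start time, this respects the deadline. The payment for task $j$ is at most $u_j+h/b_j\le u_j+\varepsilon/N$. The total is at most $\Gamma+\varepsilon\le(1+\varepsilon)\Gamma$. These declarations form a legal play of the adversary, so an optimal strategy has guarantee $W$.

*From a policy to a strategy.* Take a policy for $I_3$ with guarantee $T\le3$, and apply Lemma 1 with $\lambda=1+\varepsilon$. When it starts $j$ at time $s$, start $j$ in the game at the first multiple $s'$ of $g_j$ with $s'\ge s$. If the task lasts $d_j$ in the game, report its completion at $s+g_j+d_j$. This is later than $s'+d_j$. Hence every report can be made on time, and a machine is free in the game whenever the policy needs it.

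Put $u_j=(d_j-a_j)/b_j$. The deadlines give $u_j\le1+\varepsilon^3/b_j\le1+\varepsilon$, and the payment limit gives $\sum_ju_j\le(1+\varepsilon)\Gamma$. Also,
$$d_j+g_j\le(1+\varepsilon)a_j+b_ju_j.$$
The reported vector is thus $(1+\varepsilon)$-admissible, and the game ends by $(1+\varepsilon)T\le4$. Letting $T$ decrease to $\mathrm{AR}(I_3)$ completes the proof. ∎

### Proof of Theorem 1

If $\Gamma>2m/\varepsilon$, use Lemma 2. Otherwise, construct $I_3$ and solve its game. Propositions 1 and 2 give
$$W\le(1+\varepsilon)\mathrm{AR}(I_3)\le\mathrm{AR}(I_0)+O(\varepsilon).$$
Convert the resulting policy to $I_0$. The losses in the conversions are explicit, so this gives a computable guarantee $T=W+O(\varepsilon)$. Since $\mathrm{AR}(I_0)\ge1$, we have $T\le(1+O(\varepsilon))\mathrm{AR}(I_0)$.

The conversion consists of $O(\varepsilon^{-3})$ nested simulations from Lemmas 1, 5 and 6. Each handles polynomially many events, with polynomially many arithmetic operations per event. Rescaling $\varepsilon$ proves the theorem. ∎

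### Proof of Theorem 2

We use the following result of Dinur et al. (2005); see Theorem 4.1 and Lemmas 4.2 and 4.3 of the arXiv version. For every $\delta>0$ there is a constant $\kappa$ for which the following problem is NP-hard. Given a hypergraph with edges of size at most $\kappa$ and positive rational vertex weights summing to 1, distinguish between two cases:

- **Yes:** some vertex set of weight at most $\delta$ meets every edge.
- **No:** every vertex set of weight at least $\delta$ contains an edge.

*Construction.* Fix a small rational $\delta>0$ and let $\rho=\delta/\kappa$. Choose a constant integer $R$ such that $\alpha=(m-1)/R\le\rho\delta^2/2$. Take $R$ disjoint copies of the hypergraph. Each vertex becomes a task whose nominal duration is $\alpha$ times its weight. Each copy has volume $\alpha$, and the total volume is $m-1$.

For each edge $e$ of each copy, choose a vertex $j(e)\in e$ and put
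$$q^e=\rho\mathbf 1_e+\mathbf 1_{\{j(e)\}}.$$
Define
$$U_1=\{a\}\cup\{a+q^e: e\text{ an edge}\},\qquad U_2=\Big\{a+\sum_eu_eq^e:\ u\ge0,\ \sum_eu_e\le1\Big\}.$$
These sets have the two required forms, and $U_1\subseteq U_2$. It suffices to prove a lower bound for $U_1$ in the No case and an upper bound for $U_2$ in the Yes case.

*No case.* Run any policy on the scenario $a$. Let $t$ be the largest start time such that the tasks starting at or after $t$ have volume at least $\delta(m-1)$. The tasks starting at or before $t$ then have volume greater than $(1-\delta)(m-1)$, and they all finish by $t+\alpha$. Therefore
$$t\ge(1-\delta)(m-1)/m-\alpha\ge1-1/m-2\delta.$$

In some copy, the tasks starting at or after $t$ have weight at least $\delta$, so they contain an edge $e$. The scenarios $a$ and $a+q^e$ agree on all tasks started before $t$, so the policy acts identically on them before $t$. Under $a+q^e$, task $j(e)$ thus starts no earlier than $t$ and lasts at least 1. The makespan is at least $2-1/m-2\delta$.

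*Yes case.* Take a vertex cover of weight at most $\delta$ in every copy, and call its tasks *cover tasks*. The *observed delay* of a task is the time it has run so far beyond its nominal duration. *Flag* a copy once the observed delays of its cover tasks total at least $\rho\delta$.

Whenever a machine is free, start a cover task if one remains. Otherwise start a task of a flagged copy if one remains, and otherwise start any task. This policy never waits.

Fix $d=a+x\in U_2$, with $x=\sum_eu_eq^e$. Then $\sum_ix_i\le1+\delta$. At most $2/(\rho\delta)$ copies are ever flagged, so their total volume is at most $\delta$.

Let $j$ be a task that finishes last, and let $s_j$ be its start time. All machines are busy until $s_j$. Let $\Lambda$ be the sum of $u_e$ over the edges of the copy containing $j$.

If $\Lambda<\delta$, then $d_j\le\alpha+2\delta$ and $s_j\le(m+\delta)/m$. The makespan is at most $1+4\delta$.

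If $\Lambda\ge\delta$, the cover tasks of this copy have total delay at least $\rho\delta$, because they meet every edge. Let $t_0$ be the last start time of any cover task, and put $t_1=t_0+\alpha+\rho\delta$. By time $t_1$, each cover task has either completed or shown a delay of at least $\rho\delta$. The copy containing $j$ is therefore flagged by $t_1$.

Every task started before $j$ is thus a cover task, a task of a flagged copy, or a task started during $[t_0,t_1]$. The total volume of these tasks is at most
$$\delta(m-1)+\delta+m(2\alpha+\rho\delta)\le3m\delta,$$
and their total delay is at most $1+\delta-x_j$. Hence
$$s_j+d_j\le3\delta+\frac{1+\delta-x_j}{m}+\alpha+x_j\le1+5\delta.$$

Taking $\delta$ small enough gives the stated gap. The lower bound allows waiting and the upper bound does not use it, so the gap holds under both conventions.

Finally, a polynomial-time policy for either set can be run on each of the polynomially many scenarios in $U_1$. If its ratio were $2-1/m-\varepsilon$, its largest makespan over these scenarios would separate the two cases for sufficiently small $\delta$. ∎
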